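# A Short Convergence Proof for Sharpness-Aware Quantized Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SAM-SGA trains a quantized model by sharpness-aware descent against a generator trained by stochastic ascent. The main theorem of Zhu et al. (2023) gives it an $\mathcal O(1/\sqrt T)$ rate on nonconvex-PL minimax problems, up to quantization error. The usual proofs of such rates ❶ import a theory of the set of inner maximizers, and ❷ balance three separate descent and ascent estimates. We give a proof of about one page that needs neither. One quadratic sandwich supplies all the required facts about the max function, and a difference of squares gives the descent. We keep the original algorithm and step-size range and invoke no outside lemma. The inequality printed in the original paper is not literally true. We prove the rate in a corrected form with explicit constants, and show by examples that the corrections are necessary.

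## 1 Introduction

Zero-shot quantization compresses a pre-trained language model without its training data. Zhu et al. (2023) formulate it as a game $\min_\omega\max_\theta f(\omega,\theta)$ between a quantized model $\omega$ and a data generator $\theta$. Their algorithm, SAM-SGA, combines sharpness-aware minimization (SAM; Foret et al., 2021), rounding, and stochastic gradient ascent (SGA). Their Theorem 4.1 bounds the average squared gradient of $\Phi(\omega)=\max_\theta f(\omega,\theta)$ when $f$ satisfies the Polyak–Łojasiewicz (PL) condition in $\theta$.

That proof extends the analysis of Yang et al. (2022), and both are long for two reasons. ❶ They rest on a chain of structural results. PL implies quadratic growth and an error bound. These imply that the set of maximizers moves in a Lipschitz way, which in turn yields a Danskin theorem and the smoothness of $\Phi$. ❷ They estimate separately the change of $\Phi$, the change of $f$ in $\omega$, and the change of $f$ in $\theta$, and then tune a weight to combine the three. For SAM-SGA, the perturbation and the rounding are carried through each estimate.

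For ❶, we apply the PL inequality at the *new* value of $\omega$ and an *old* maximizer. This traps $\Phi$ between two quadratics, and we never need to know how maximizers move or how far away they are. For ❷, we expand the single function $2\Phi-f$. Its first-order change is exactly a difference of squares, and SAM and rounding enter once, through one error vector.

We make three contributions. (1) We replace the structural theory by a lemma of a few lines. (2) We deduce the convergence theorem for SAM-SGA from a single one-step inequality. (3) We determine which corrections the printed statement requires.

## 2 Related Works

**Nonconvex-PL minimax optimization.** Karimi et al. (2016) derive quadratic growth and the error bound from PL. Nouiehed et al. (2019) use quadratic growth to prove that $\Phi$ is smooth. These two results are the starting point of analyses from Yang et al. (2020) to Li and Huang (2026). The closest work to ours, besides Zhu et al. (2023), is Yang et al. (2022), who prove the $\mathcal O(1/\sqrt T)$ rate for alternating stochastic gradient descent ascent. Ha (2026) treats simultaneous updates and gives matching lower bounds.

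The potentials $\Phi+\alpha(\Phi-f)$ come from Yang et al. (2020, 2022). Cho and Yun (2023) use the equivalent of $\alpha=1/4$, Zhu et al. use $\alpha=1/16$, and we take $\alpha=1$. Rankawat et al. (2026) also use the PL inequality as an upper bound on $\Phi$, in order to build a computable Lyapunov function. The conclusions of our Lemma A.1 are known, and only its direct proof is our contribution. The last step of that proof is the classical argument that bounds the gradient of a nonnegative smooth function by its value.

**SAM and rounding as gradient errors.** Regarding SAM as an inexact gradient method is an established idea (Khanh et al., 2024), as is regarding rounding as an additive error (Li et al., 2017). Si and Yun (2023) show that normalized SAM with a fixed radius need not reach a stationary point. Gupta et al. (2015) observe that rounding to the nearest value erases small updates. Two examples in Section 5 are instances of these effects.

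## 3 Methodology

We first recall the algorithm and then outline the proof.

**Quantization.** The quantizer $Q$ rounds each coordinate to a uniform grid. Its grain $\Delta$ bounds the change in any coordinate, and equals half the grid spacing when no value is clamped. Summing over the $d$ coordinates gives the only property we use:

$$\|Q(\omega)-\omega\|\le\sqrt d\,\Delta. \tag{1}$$

**Algorithm.** Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$. Each call to $g_\omega$ or $g_\theta$ averages $M$ fresh independent estimates of the corresponding partial gradient. From a given $(\hat\omega_0,\theta_0)$, SAM-SGA iterates

$$
\begin{aligned}
\epsilon_t&=\beta\,g_\omega(\hat\omega_t,\theta_t)/\|g_\omega(\hat\omega_t,\theta_t)\|,\\
\omega_{t+1}&=\hat\omega_t-\eta_\omega\,g_\omega(\hat\omega_t+\epsilon_t,\theta_t),\qquad \hat\omega_{t+1}=Q(\omega_{t+1}),\\
\theta_{t+1}&=\theta_t+\eta_\theta\,g_\theta(\hat\omega_t,\theta_t).
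\end{aligned}\tag{2}
$$

The first line normalizes a single estimate, and $\epsilon_t=0$ if that estimate vanishes.

**Proof strategy.** Write $p=\nabla\Phi$ and $q=\nabla\Phi-\nabla_\omega f$. Apart from errors, $\omega$ moves along $-(p-q)$. The $\omega$-gradient of $V=2\Phi-f$ is $p+q$. To first order, the descent step therefore changes $V$ by

$$-\eta_\omega\langle p+q,\,p-q\rangle=-\eta_\omega\|p\|^2+\eta_\omega\|q\|^2 .$$

The ascent step lowers $V$ by $\eta_\theta\|\nabla_\theta f\|^2$ to first order. This absorbs the positive term, because Lemma A.1 gives $\|q\|^2\le3\kappa^2\|\nabla_\theta f\|^2$, where $\kappa$ is the condition number.

## 4 Optimization

**Assumption 4.1.** *The function $f$ is differentiable, and each of $\nabla_\omega f$ and $\nabla_\theta f$ is $l$-Lipschitz in each of $\omega$ and $\theta$.*

**Assumption 4.2.** *The maximum $\Phi(\omega)=\max_\theta f(\omega,\theta)$ is attained for every $\omega$, and $\Phi^*=\inf\Phi$ is finite. For some $0<\mu\le l$ and all $(\omega,\theta)$,*

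$$\Phi(\omega)\le f(\omega,\theta)+\frac1{2\mu}\|\nabla_\theta f(\omega,\theta)\|^2. \tag{3}$$

**Assumption 4.3.** *Each single-sample gradient estimate is unbiased with variance at most $\sigma^2$. Hence $g_\omega$ and $g_\theta$ have variance at most $\sigma^2/M$.*

**Remark.** Zhu et al. display only the two diagonal Lipschitz bounds. Their proof also uses the mixed ones, which cannot be omitted (Section 5.2). They further confine $\theta$ to a set of diameter $D$, which we do not need.

**Definition 4.1.** *Let $\kappa=l/\mu$. The two initial gaps are $\delta=\Phi(\hat\omega_0)-\Phi^*$ and $h=\Phi(\hat\omega_0)-f(\hat\omega_0,\theta_0)$. Put*

$$A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\hat\omega_t)\|^2,\qquad
\bar\eta=\min\left\{\frac1{128\kappa^2l},\ \sqrt{\frac{M\delta}{132\,T\kappa^4l\sigma^2}}\right\}.$$

For $\eta_\theta=64\kappa^2\eta_\omega$, $\beta\le\eta_\theta/(2l)$ and $\eta_\omega\le\bar\eta$, the bound printed by Zhu et al. reads

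$$A_T\le2\sqrt{\frac{\delta\kappa^4\sigma^2}{MT}}+\mathcal O(d\Delta^2). \tag{4}$$

Taken literally, (4) fails on a quadratic game, even with $\eta_\omega=\bar\eta$ (Section 5.1). The corrected statement is as follows.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, with $\eta_\theta=64\kappa^2\eta_\omega$ and $0<\eta_\omega\le1/(128\kappa^2l)$. For all $\beta\ge0$ and $M,T\ge1$,*

$$A_T\le\frac{2(\delta+h)}{\eta_\omega T}+8216\,\frac{\eta_\omega\kappa^4l\sigma^2}{M}+9l^2\beta^2+\frac{9d\Delta^2}{\eta_\omega^2}. \tag{5}$$

*In particular, if $\delta,\sigma>0$, $\eta_\omega=\bar\eta$ and $\beta\le\eta_\theta/(2l)$, then*

$$A_T\le\Big(740+\frac{23h}{\delta}\Big)\sqrt{\frac{l\,\delta\kappa^4\sigma^2}{MT}}+\frac1T\Big(256\kappa^2l(\delta+h)+\frac{70M\delta}{l\sigma^2}\Big)+\frac{9d\Delta^2}{\eta_\omega^2}. \tag{6}$$

**Remark.** The complete proof is in Appendix A. Bound (5) covers every parameter choice allowed by Zhu et al. Bound (6) gives their rate $\kappa^2\sigma/\sqrt{MT}$. It also gives their conclusion that, apart from the quantization term, $\mathcal O(1/\varepsilon^2)$ iterations suffice for $A_T\le\varepsilon$ at any fixed batch size. If a set of diameter $D$ contains $\theta_0$ and a maximizer of $f(\hat\omega_0,\cdot)$, then $h\le lD^2/2$. The factor $\sqrt l$, the gap $h$ and a $1/T$ term also appear in Theorem 3.1 of Yang et al. (2022).

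## 5 Analysis and Discussion

We now examine each difference between Theorem 4.1 and the printed statement. The proof of the theorem does not depend on this section.

### 5.1 Terms of the Bound

We take $d=n=M=1$ and exact gradients, which satisfy Assumption 4.3 for every $\sigma$. The first three examples use $f=l(\omega\theta-\theta^2/2)$, for which $\kappa=1$ and $\Phi=l\omega^2/2$. SAM has no effect here, since $\nabla_\omega f$ does not depend on $\omega$. With $\gamma=l\eta_\omega\le1/128$, the iteration is

$$\hat\omega_{t+1}=Q(\hat\omega_t-\gamma\theta_t),\qquad\theta_{t+1}=(1-64\gamma)\theta_t+64\gamma\hat\omega_t .$$

**The printed inequality fails.** Let $\hat\omega_0=\theta_0=1$, so that $\delta=l/2$ and $h=0$. First take $\Delta=0$. By induction, both iterates lie in $[1-\gamma t,1]$ while $t\le1/\gamma$. Hence, for $T\ge1/\gamma$,

$$A_T\ge\frac{l^2}T\int_0^{1/\gamma}(1-\gamma x)^2\,dx=\frac{2\delta}{3\eta_\omega T}. \tag{7}$$

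Choose $l=\sigma=1$, $T\ge264$ and $\eta_\omega=\bar\eta=1/\sqrt{264T}$. Then (7) gives $A_T>5/\sqrt T$, whereas (4) asserts $A_T\le\sqrt{2/T}$. For fixed $T$, the quantized iterates tend to these as $\Delta\to0$. So (4) also fails on sufficiently fine grids, even if its hidden constant depends on $T$.

For general $l$ and $\sigma$, substituting the two branches of $\bar\eta$ in (7) shows that the factor $\sqrt l$ and a $1/T$ term are needed. Moreover, $A_T\to l^2$ as $\eta_\omega\to0$ with $T$ fixed. Thus no rate can hold uniformly over $\eta_\omega\le\bar\eta$.

**The inner gap is needed.** Take $\Delta=0$, $\theta_0=1$, $\hat\omega_0\in[-\frac12,0]$, and $\gamma=1/(256N)$ for a positive integer $N$. For $t\le N$, induction gives

$$1-128\gamma t\le\theta_t\le1,\qquad-\tfrac12-\gamma t\le\hat\omega_t\le-\gamma t/2 .$$

Since $h\le9l/8$, for $T>N$ we get $A_T\ge l^2\gamma^2N^3/(12T)\ge ch/(\eta_\omega T)$ with an absolute constant $c>0$. This holds however small $\delta$ is.

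**The quantization term must scale as $\eta_\omega^{-2}$.** Start at $\hat\omega_0=\theta_0=1$, on a grid that contains $1$ and has $\gamma<\Delta\le2\gamma$. Then $Q(1-\gamma)=1$, so the iterates never move. For every $T$,

$$A_T=l^2\ge\Delta^2/(4\eta_\omega^2).$$

This also rules out the coefficient $\mathcal O(\eta_\theta+1/\eta_\omega)$ stated in the appendix of Zhu et al.

**The SAM term is needed.** Let $f=\phi(\omega)-l\theta^2/2$ with $\phi'(\omega)=l\max\{\beta-|\omega|,0\}$ and $\beta>0$, and start at the origin. The perturbed gradient is $\phi'(\beta)=0$. The iterates never move, and $A_T=l^2\beta^2$.

### 5.2 Assumptions

**Mixed smoothness is needed.** The function $f=K\omega\theta-\theta^2/2$ satisfies (3) and both diagonal Lipschitz bounds with $l=\mu=1$, for every $K>0$. At $(\hat\omega_0,\theta_0)=(1/K,1)$ we have $\delta=1/2$ and $h=0$. Yet $A_T\ge K^2/T$, which is unbounded in $K$.

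**The bounded set cannot be an arbitrary constraint.** The update rule of Zhu et al., like (2), has no projection. Suppose nevertheless that $\Phi$ is defined by maximizing over a convex set $\Theta$ containing the iterates, with the assumptions imposed only on $\Theta$. Our proof applies unchanged if each maximum is attained at a point where $\nabla_\theta f=0$. Without that condition, $\nabla\Phi$ need not exist. For example, $f=\theta^{(1)}+\omega\theta^{(2)}$ on $\Theta=[-1,1]^2$ satisfies (3) with $\mu=1/8$, while $\Phi=1+|\omega|$.

## 6 Conclusion

The convergence of SAM-SGA follows from a quadratic sandwich for $\Phi$ and one expansion of $2\Phi-f$. No error bound, quadratic growth property or stability result for maximizers is required. Setting $\beta=\Delta=0$ gives an equally short, self-contained proof for simultaneous stochastic gradient descent ascent on nonconvex-PL problems.

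## Limitations

We prove (5) and (6) in place of the false inequality (4), and we have not optimized their constants. The quantization term grows as the step size shrinks, so on a fixed grid the bound does not tend to zero. Section 5.1 shows that this is a property of the algorithm. Strongly concave problems are covered as a special case of PL, but we do not reprove the separate appendix result of Zhu et al. for that case, which uses different step sizes.

## A Appendix

### A.1 Convergence Analysis

Integrating the gradient along a segment and using Assumption 4.1 gives

$$\big|f(\omega+u,\theta+v)-f-\langle\nabla_\omega f,u\rangle-\langle\nabla_\theta f,v\rangle\big|\le\tfrac l2(\|u\|+\|v\|)^2. \tag{8}$$

Here and in the lemma, $f$ and its gradients are evaluated at $(\omega,\theta)$ when no argument is shown.

**Lemma A.1.** *Under Assumptions 4.1 and 4.2, $\Phi$ is differentiable, and for all $\omega,\theta,u$,*

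$$\Phi(\omega+u)\le\Phi(\omega)+\langle\nabla\Phi(\omega),u\rangle+\kappa l\|u\|^2, \tag{9}$$

$$\|\nabla\Phi(\omega)-\nabla_\omega f\|^2\le3\kappa^2\|\nabla_\theta f\|^2. \tag{10}$$

*Proof.* Let $\theta^*$ maximize $f(\omega,\cdot)$ and put $p=\nabla_\omega f(\omega,\theta^*)$. Since $\nabla_\theta f(\omega,\theta^*)=0$, we have $\|\nabla_\theta f(\omega+u,\theta^*)\|\le l\|u\|$. So (3) at the point $(\omega+u,\theta^*)$ gives the right half of

$$f(\omega+u,\theta)\le\Phi(\omega+u)\le f(\omega+u,\theta^*)+\tfrac{\kappa l}2\|u\|^2,$$

and the left half holds by the definition of $\Phi$. Expanding both ends by (8) and using $\kappa\ge1$,

$$f+\langle\nabla_\omega f,u\rangle-\tfrac{\kappa l}2\|u\|^2\le\Phi(\omega+u)\le\Phi(\omega)+\langle p,u\rangle+\kappa l\|u\|^2 .$$

For $\theta=\theta^*$ the two ends agree to first order in $u$. Hence $\nabla\Phi(\omega)$ exists and equals $p$, and (9) follows.

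For general $\theta$, put $q=p-\nabla_\omega f$. Comparing the two ends gives $0\le\Phi(\omega)-f+\langle q,u\rangle+\frac{3\kappa l}2\|u\|^2$. Take $u=-q/(3\kappa l)$ and apply (3):

$$\|q\|^2\le6\kappa l\,(\Phi(\omega)-f)\le3\kappa^2\|\nabla_\theta f\|^2.\qquad\blacksquare$$

### A.2 PL Condition

*Proof of Theorem 4.1.* Write $\eta=\eta_\omega$ and $V_t=2\Phi(\hat\omega_t)-f(\hat\omega_t,\theta_t)$. Then $V_t\ge\Phi^*$ and $V_0-\Phi^*=\delta+h$. Fix $t$ and let $\mathbb E_t$ denote expectation given the history before step $t$. At $(\hat\omega_t,\theta_t)$, put

$$p=\nabla\Phi,\qquad q=\nabla\Phi-\nabla_\omega f,\qquad r=\nabla_\theta f .$$

By (2), the two increments are

$$u=\hat\omega_{t+1}-\hat\omega_t=-\eta(p-q+e+\zeta),\qquad v=\theta_{t+1}-\theta_t=\eta_\theta(r+\zeta').$$

The sampling errors $\zeta,\zeta'$ have conditional mean zero and conditional second moment at most $\sigma^2/M$. The vector

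$$e=\nabla_\omega f(\hat\omega_t+\epsilon_t,\theta_t)-\nabla_\omega f(\hat\omega_t,\theta_t)+(\omega_{t+1}-\hat\omega_{t+1})/\eta$$

collects the effects of SAM and rounding, and may be correlated with $\zeta$. By Assumption 4.1 and (1),

$$\|e\|^2\le2l^2\|\epsilon_t\|^2+2d\Delta^2/\eta^2. \tag{11}$$

Applying (9) to $2\Phi$ and (8) to $-f$ gives

$$V_{t+1}-V_t\le\langle p+q,u\rangle+3\kappa l\|u\|^2+\big(l\|v\|^2-\langle r,v\rangle\big).$$

The terms on the right satisfy

$$
\begin{aligned}
\mathbb E_t\langle p+q,u\rangle&\le\eta\big(-\tfrac34\|p\|^2+\tfrac54\|q\|^2+2\,\mathbb E_t\|e\|^2\big),\\
3\kappa l\,\mathbb E_t\|u\|^2&\le\tfrac\eta8\big(\|p\|^2+\|q\|^2+\mathbb E_t\|e\|^2\big)+12\kappa l\eta^2\sigma^2/M,\\
\mathbb E_t\big(l\|v\|^2-\langle r,v\rangle\big)&\le-\tfrac{\eta_\theta}2\|r\|^2+l\eta_\theta^2\sigma^2/M\le-10\eta\|q\|^2+4096\kappa^4l\eta^2\sigma^2/M .
\end{aligned}
$$

The first line uses $\langle p+q,p-q\rangle=\|p\|^2-\|q\|^2$, together with $|\langle x,e\rangle|\le\frac14\|x\|^2+\|e\|^2$ for $x=p,q$. The second uses Cauchy–Schwarz for a sum of four vectors, and $12\kappa l\eta\le\frac18$. The third uses $l\eta_\theta\le\frac12$, then $\eta_\theta=64\kappa^2\eta$ and (10). Adding them,

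$$\frac{\mathbb E_tV_{t+1}-V_t}{\eta}\le-\tfrac58\|p\|^2-8\|q\|^2+\tfrac{17}8\,\mathbb E_t\|e\|^2+4108\,\frac{\eta\kappa^4l\sigma^2}M. \tag{12}$$

Insert (11) with $\|\epsilon_t\|\le\beta$, drop the $q$ term, and weaken $\frac58$ to $\frac12$. This leaves

$$\|\nabla\Phi(\hat\omega_t)\|^2\le\frac{2(V_t-\mathbb E_tV_{t+1})}\eta+8216\,\frac{\eta\kappa^4l\sigma^2}M+9l^2\beta^2+\frac{9d\Delta^2}{\eta^2}.$$

By induction each $\mathbb EV_t$ is finite. Taking expectations, averaging over $t<T$ and using $V_T\ge\Phi^*$ proves (5).

For (6), put $R=\sqrt{l\delta\kappa^4\sigma^2/(MT)}$. When $\eta=\bar\eta$ and $\beta\le\eta_\theta/(2l)$,

$$\frac1{\eta T}\le\frac{128\kappa^2l}T+\frac{\sqrt{132}\,R}\delta,\qquad\frac{\eta\kappa^4l\sigma^2}M\le\frac R{\sqrt{132}},\qquad9l^2\beta^2\le9216\kappa^4\eta^2\le\frac{70M\delta}{l\sigma^2T}.$$

Substituting in (5), with $2\sqrt{132}<23$ and $8216/\sqrt{132}<717$, gives (6). $\blacksquare$

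**Remark (unnormalized SAM).** The appendix of Zhu et al. works with $\epsilon_t=\beta g_\omega(\hat\omega_t,\theta_t)$ and $\beta l\le1/16$, instead of the normalized rule of their main text. In that case

$$l^2\,\mathbb E_t\|\epsilon_t\|^2\le\tfrac1{128}(\|p\|^2+\|q\|^2)+l^2\beta^2\sigma^2/M .$$

The first term adds less than $\frac18(\|p\|^2+\|q\|^2)$ to (12), which the discarded terms absorb. So (5) holds with $9l^2\beta^2\sigma^2/M$ in place of $9l^2\beta^2$.

**Remark (shared batch).** The two calls to $g_\omega$ in (2) may share one batch if each sample gradient is $l$-Lipschitz in $\omega$. Let $\zeta$ be the sampling error at $\hat\omega_t$, and replace $\nabla_\omega f$ by $g_\omega$ in the definition of $e$. Then (11) and the rest of the proof are unchanged.
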